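# On the Price of Nonrandomized Tests for Prospect Theory Based Hypothesis Testing with Many Discrete Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, the loss caused by forbidding randomization is determined for prospect theory based binary hypothesis testing with $n$ i.i.d. observations from an alphabet of size $d$. The behavioral risk is assumed to have a unique, nondegenerate minimum in the interior of the unit square of false alarm and detection probabilities. For large $n$, no likelihood ratio test (LRT) is then optimal, and the known solution randomizes two LRTs. It is proved that, for Lebesgue almost every pair of distributions, the best nonrandomized rule exceeds the optimal risk by
$$\exp\big(-(E_d+o(1))\,n^d\big),\qquad E_d=\frac{1}{(d-1)!}\Big(\frac12+\frac13+\dots+\frac1d\Big).$$
For a binary channel, this is $e^{-n^2/2+o(n^2)}$, whereas standard rounding gives only an exponential bound. The result follows from matching upper and lower bounds on how well one event can approximate prescribed probabilities under any fixed number of generic hypotheses. An example shows that "almost every" cannot be replaced by "every."

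## I. Introduction

A Bayesian decision-maker never needs to randomize, since a nonrandomized LRT minimizes the Bayes risk [1]. A behavioral decision-maker, modeled via prospect theory [2], distorts probabilities by a weight function and costs by a value function. The resulting *behavioral risk* [3] is nonlinear in the error probabilities, and its minimum may lie in the interior of the achievable region.

Gezici and Varshney [4] showed that the LRT can then be suboptimal and that a randomization of two LRTs is always optimal. They also gave a binary channel for which randomization is indispensable. Dulek, Ozturk, and Gezici [5] extended the representation to $M$ hypotheses and general criteria, and deduced that likelihood ratios remain sufficient statistics. Their example with two channel outputs requires a mixture of three nonrandomized LRTs. Composite hypotheses are studied in [6].

These works do not determine how much is lost if randomization is forbidden but *every* nonrandomized rule is allowed. Nothing is lost for atomless observations [7]. In the presence of atoms, general rounding results give an error proportional to the largest atom [8], which is $e^{-\Theta(n)}$ for $n$ samples. The related literature on simulating one coin with another [9], [10] treats an unknown bias, and its fast simulations have exponential tails.

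This letter determines the loss, including the constant in the exponent, for almost every finite-alphabet model when the minimum is interior and nondegenerate. Randomization remains necessary for all large $n$, but its value is only $\exp(-(E_d+o(1))n^d)$. For almost every location of the minimum, nonrandomized functions of the likelihood ratio cannot attain this rate.

The problem is one of inhomogeneous Diophantine approximation by polynomials of growing degree. The proof adapts the chain argument of Kleinbock and Margulis [11] and the transference argument of Beresnevich and Velani [12], both developed in fixed dimension. For growing degree, almost-everywhere lower bounds on the values of integer polynomials are known in one variable [13] and, with unspecified constants, in several variables [14]. Here a covering statement is also required, at several points simultaneously and with a sharp exponent. The main additional step is to show that, near a typical point, the relevant polynomials of degree $O(n)$ behave like polynomials of degree $o(n/\log n)$.

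## II. Problem Formulation and Theoretical Results

Fix $d\ge2$. The observation is $r\in\Gamma=\{1,\dots,d\}^n$. Under hypothesis $\mathcal H_j$, which has prior $\pi_j$, the entries of $r$ are i.i.d. with a positive probability mass function (pmf) $p_j$. A rule $\phi:\Gamma\to[0,1]$ gives the probability of selecting $\mathcal H_1$, and it is *nonrandomized* if it takes values in $\{0,1\}$. Its *operating point* $(x,y)$ consists of its false alarm and detection probabilities.

With weight function $w$, value function $v$, and costs $c_{ij}$, the behavioral risk is $g(x)+h(y)$, where [3], [4]
$$g(x)=w(\pi_0(1-x))v(c_{00})+w(\pi_0x)v(c_{10}),$$
$$h(y)=w(\pi_1(1-y))v(c_{01})+w(\pi_1y)v(c_{11}).$$
Let $f_{\rm opt}(n)$ and $f_{\rm det}(n)$ denote the minimum risks over all rules and over nonrandomized rules, respectively. Logarithms are natural. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences.

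**Assumption 1:** *The functions $g$ and $h$ are continuous on $[0,1]$ and have unique minimizers $x^\circ,y^\circ\in(0,1)$, near which they have continuous positive second derivatives.*

The pair $(x^\circ,y^\circ)$ is called the *ideal point*. Section III shows that the decision-maker used in [4] to demonstrate the suboptimality of the LRT satisfies Assumption 1. With $f^\circ=g(x^\circ)+h(y^\circ)$, Taylor's theorem and compactness give
$$c\,|(x,y)-(x^\circ,y^\circ)|^2\le g(x)+h(y)-f^\circ\le C\,|(x,y)-(x^\circ,y^\circ)|^2 \tag{1}$$
on $[0,1]^2$.

The set $\mathcal S_n$ of all operating points is convex and contains $(0,0)$ and $(1,1)$. If $p_0\ne p_1$, it also contains points tending to $(0,1)$ and $(1,0)$. Hence $\mathcal S_n$ converges to the unit square, and $f_{\rm opt}(n)=f^\circ$ for all large $n$.

**Proposition 1:** *Fix a decision-maker satisfying Assumption 1, and let $\sigma=2^{-2d-3}$. For Lebesgue almost every $(p_0,p_1)$, as $n\to\infty$,*
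$$f_{\rm det}(n)-f_{\rm opt}(n)=\exp\big(-E_d\,n^d+O(n^{d-\sigma})\big).$$

*Proof:* By (1), the difference is, for large $n$, within constant factors of the squared distance from the ideal point to the nonrandomized operating points. Proposition 2 below, with $M=2$, gives this distance. ∎

To state the approximation result, let $\Theta\subset\mathbb R^{d-1}$ be the open probability simplex. A point $\vartheta\in\Theta$ represents the pmf $(\vartheta_1,\dots,\vartheta_d)$, where $\vartheta_d=1-\sum_{i<d}\vartheta_i$. For a type $k=(k_1,\dots,k_d)$ with $\sum_i k_i=n$, and a vector $a$ indexed by types, define
$$B_k=\frac{n!}{k_1!\cdots k_d!},\qquad m_k(\vartheta)=\prod_{i=1}^d\vartheta_i^{k_i},\qquad P_a=\sum_k a_km_k .$$
The $m_k$ form a rescaled Bernstein basis, so they are linearly independent integer polynomials of degree at most $n$.

An event containing $a_k$ sequences of each type $k$ has probability $P_a(\vartheta)$. Thus nonrandomized rules correspond to the set $\mathcal A_n$ of integer vectors with $0\le a_k\le B_k$. For $M$ hypotheses $\theta=(\theta^1,\dots,\theta^M)\in\Theta^M$ and a target $z\in(0,1)^M$, put
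$$\mathbf P_a(\theta)=\big(P_a(\theta^1),\dots,P_a(\theta^M)\big),\qquad \delta_n(\theta,z)=\min_{a\in\mathcal A_n}|\mathbf P_a(\theta)-z|.$$

**Proposition 2:** *Fix $M\ge1$, and let $D=M(d-1)$ and $\sigma=2^{-D-5}$. There is a constant $C=C(M,d)$ with the following properties.*

*(a) For almost every $\theta$, every $z\in(0,1)^M$, and all large $n$,*
$$\delta_n(\theta,z)\le\exp\big(-E_dn^d/M+Cn^{d-\sigma}\big).$$

*(b) For every $z\in(0,1)^M$, almost every $\theta$, and all large $n$,*
$$\delta_n(\theta,z)\ge\exp\big(-E_dn^d/M-Cn^{d-\sigma}\big).$$

The proof uses three lemmas. Cubes are axis-parallel, and dyadic cubes are half-open. For a real polynomial $P$ in $D$ variables, let $|P|_I=\sup_I|P|$, and let $\|P\|_1$ be the sum of the absolute values of its coefficients. The following standard inequalities hold for $P\ne0$, with $C$ depending only on $D$:
$$\operatorname{vol}\{\theta\in I:|P(\theta)|\le\varepsilon|P|_I\}\le4D\,\varepsilon^{1/q}\operatorname{vol}(I)\quad\text{if } q\ge\max(1,\deg P), \tag{2}$$
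$$\|P\|_1\le C^{\deg P}\,|P|_{[0,1]^D}, \tag{3}$$
$$\prod_i\|P_i\|_1\le C^{\deg P}\|P\|_1\quad\text{if }P=\prod_iP_i. \tag{4}$$
Here (2) is the Remez inequality for a cube $I$ [15], (3) follows from Lagrange interpolation on a uniform grid, and (4) is Gelfond's inequality [16, Sec. 1.6].

The *size* of a nonzero integer polynomial is $s(P)=\deg P+\log\|P\|_1$. The first lemma shows that such a polynomial cannot be very small throughout a cube around a typical point. It uses the discriminant in the manner of classical root separation bounds [17].

**Lemma 1:** *Let $\beta_D=1-2^{-D-1}$. For almost every $\theta\in[0,1]^D$, there is $C_\theta$ such that*
$$|P|_I\ge\exp\big(-C_\theta\,s(P)L^{\beta_D}\big)$$
*for every nonzero integer polynomial $P$, every $L\ge1$, and every cube $I\subset[0,1]^D$ of side $e^{-L}$ containing $\theta$.*

*Proof:* The proof is by induction on $D$. For $D=0$, the claim holds because a nonzero integer has absolute value at least one. Let $D\ge1$.

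For an integer $s\ge1$, at most $\exp(Cs^{D+1})$ polynomials have size at most $s$. By (2) and (3), each of them is below $\exp(-C's^{D+2})$ in absolute value on a set of volume at most $C\exp(-C's^{D+1})$. Take $C'$ large and apply the Borel–Cantelli lemma. For almost every $\theta$ and every nonconstant $P$, this gives
$$|P(\theta)|\ge\exp\big(-C_\theta\,s(P)^{D+2}\big). \tag{5}$$
Fix such a $\theta$ whose first $D-1$ coordinates satisfy the induction hypothesis. Constants may now depend on $\theta$.

If $P=\prod_iP_i$ over the integers, then $\sum_is(P_i)\le Cs(P)$ by (4). After rescaling $I$ to the unit cube, (3) and (4) also give $|P|_I\ge C^{-\deg P}\prod_i|P_i|_I$. It therefore suffices to treat irreducible $P$. By induction, it may also be assumed that $P$ has degree $q\ge1$ in the last variable.

Write $s=s(P)$ and $|P|_I=e^{-u}$, where $u>0$ without loss of generality. If $u<2L$, then (5) gives
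$$u=u^{1/(D+2)}u^{1-1/(D+2)}\le CsL^{1-1/(D+2)}\le CsL^{\beta_D}.$$

Otherwise, put $J=\lfloor u/(2L)\rfloor\ge u/(4L)$. Let $R$ be the resultant of $P$ and its derivative with respect to the last variable. By irreducibility, $R$ is a nonzero integer polynomial in $D-1$ variables. Its Sylvester determinant has order $2q-1$, so $s(R)\le6qs$.

Write $I=I'\times[t_0,t_0+e^{-L}]$, fix $x'\in I'$, and expand $P(x',t_0+t)=\sum_j\alpha_jt^j$. Then $|\alpha_j|\le e^{2s}$, and (3) gives $|\alpha_j|\le e^{Cs-u+jL}$. In particular, $|\alpha_j|\le e^{Cs-u/2}$ for $j\le J$.

The resultant is invariant under translation of the last variable. In the translated Sylvester matrix, the column of $t^i$ involves only $\alpha_0,\dots,\alpha_{i+1}$. Thus at least $\min(J,q)$ columns have all entries bounded by $e^{Cs-u/2}$, and
$$|R|_{I'}\le\exp\big(Cqs-\min(J,q)\,u/2\big).$$
The induction hypothesis now yields $\min(J,q)\,u\le CqsL^{\beta_{D-1}}$. If $J\ge q$, then $u\le CsL^{\beta_{D-1}}$. If $J<q$, then $u^2\le Cs^2L^{1+\beta_{D-1}}$, since $q\le s$. As $\beta_D=(1+\beta_{D-1})/2$, both cases give $u\le CsL^{\beta_D}$. ∎

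From now on, $n$ is large and
$$\rho=2^{-\lceil n^{1/4}\rceil},\qquad K=\lceil n^{1-2\sigma}\rceil,\qquad\tau=n^{1-\sigma}.$$
Since $\sigma\le1/64$, the quantity $K\log(1/\rho)$ grows faster than $n$ and is $O(n^{5/4})$. The next lemma replaces the degree in (2) by $2K$.

**Lemma 2:** *Let $Q\subset[0,1]^D$ be a cube of side $\rho$. Let $F\ne0$ be a real polynomial of degree at most $2Mn$ with $|F|_Q\ge\rho^K|F|_{[0,1]^D}$. If $n$ is large in terms of $M$ and $d$, then for every cube $I\subset Q$ and every $\varepsilon\ge e^{-n}$,*
$$\operatorname{vol}\{\theta\in I:|F(\theta)|\le\varepsilon|F|_I\}\le8D\,\varepsilon^{1/(2K)}\operatorname{vol}(I).$$

*Proof:* Let $\alpha_\nu$ be the Taylor coefficients of $F$ at the lower corner of $I$. Put $S(t)=\sum_\nu|\alpha_\nu|t^{|\nu|}$, and let $S_+(t)$ be the part of this sum with $|\nu|>2K$. By (3) and the hypothesis,
$$S_+(\rho)\le\rho^{2K}e^{Cn}|F|_{[0,1]^D},\qquad S(\rho)\ge|F|_Q\ge\rho^K|F|_{[0,1]^D}.$$
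The ratio $S_+(t)/S(t)$ is nondecreasing in $t$. If $t\le\rho$ is the side of $I$, another use of (3) therefore gives
$$S_+(t)\le\rho^Ke^{Cn}S(t)\le\rho^Ke^{Cn}|F|_I\le e^{-n}|F|_I.$$
Hence the Taylor polynomial $F_1$ of order $2K$ is within $e^{-n}|F|_I$ of $F$ on $I$. The set in question is contained in $\{|F_1|\le4\varepsilon|F_1|_I\}$, to which (2) applies. ∎

Next, the approximation problem is expressed in terms of a lattice. For $\kappa\in\{e^{-2\tau},e^{2\tau}\}$, define
$$W_k=\kappa B_k,\qquad\mathcal T=\{k:W_k\ge e^\tau\},\qquad N=|\mathcal T|=O(n^{d-1}),$$
and define $T>0$ by $(1+T^2)^M=\prod_{k\in\mathcal T}W_k^2$.

Let $H$ denote entropy. Then $\log B_k=nH(k/n)+O(\log n)$, and
$$\int_\Theta H(\vartheta)\,d\vartheta=\frac{d}{(d-2)!}\int_0^1(-t\log t)(1-t)^{d-2}\,dt=E_d .$$
A Riemann sum gives $\sum_k\log B_k=E_dn^d+O(n^{d-1}\log n)$. Multiplying by $\kappa$ and omitting the types outside $\mathcal T$ changes each term by $O(\tau)$. Thus, for both values of $\kappa$,
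$$M\log T=E_dn^d+O(n^{d-\sigma}). \tag{6}$$
Define two Euclidean norms on $\mathbb R^{\mathcal T}$ by
$$\|a\|^2=\sum_{k\in\mathcal T}(a_k/W_k)^2,\qquad\|a\|_\theta^2=\|a\|^2+(T/\kappa)^2\,|\mathbf P_a(\theta)|^2 .$$

**Lemma 3:** *For either value of $\kappa$, almost every $\theta\in\Theta^M$, and all large $n$:*

*(i) every nonzero $a\in\mathbb Z^{\mathcal T}$ satisfies $\|a\|_\theta\ge e^{-\tau}$;*

*(ii) every point of $\mathbb R^{\mathcal T}$ is within $\|\cdot\|_\theta$-distance $e^{\tau}$ of $\mathbb Z^{\mathcal T}$.*

*Proof:* It suffices to consider $\theta$ in a compact set $\Omega\subset\Theta^M$ on which $\theta^1,\dots,\theta^M$ are pairwise distinct. Constants may depend on $\Omega$.

Call a dyadic cube $Q$ of side $\rho$ *regular* if it meets $\Omega$ and $|R|_Q\ge\rho^{K/4}$ for every nonzero integer polynomial $R$ with $s(R)\le n\log n$. For $L=\log(1/\rho)$,
$$(n\log n)\,L^{\beta_D-1}=O(n^{1-4\sigma}\log n)=o(K).$$
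By Lemma 1, almost every $\theta\in\Omega$ lies in a regular cube for all large $n$. Fix a regular cube $Q=Q^1\times\dots\times Q^M$. For large $n$, it lies in $\Theta^M$.

*Step 1: Covolumes.* Let $\mathcal U$ be the finite family of subspaces of $\mathbb R^{\mathcal T}$ that are spanned by integer vectors with $\|a\|\le e^n$. It contains $\{0\}$ and $\mathbb R^{\mathcal T}$. For $U\in\mathcal U$, let $F_U(\theta)$ and $F^0_U$ be the squared covolumes of $U\cap\mathbb Z^{\mathcal T}$ in the norms $\|\cdot\|_\theta$ and $\|\cdot\|$, respectively. Set $F_{\{0\}}=1$.

Using the inner product of $\|\cdot\|$, define $\xi_b$ by $\langle a,\xi_b\rangle=P_a(\theta^b)/\kappa$. Then
$$\|\xi_b\|^2=\sum_{k\in\mathcal T}\big(B_km_k(\theta^b)\big)^2,$$
which is at most $1$ on $\Theta^M$ and at most $e^{Cn}$ on $[0,1]^D$. Let $G_U(\theta)$ be the Gram matrix of the orthogonal projections of $\xi_1,\dots,\xi_M$ onto $U$. Sylvester's determinant identity gives
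$$F_U=F_U^0\det(\mathrm{Id}_M+T^2G_U), \tag{7}$$
so $F_U$ is a polynomial of degree at most $2Mn$.

Let $G_U^{(\mu)}$ be the leading principal minor of $G_U$ of order $\mu\le M$. The determinant in (7) is at least $T^{2\mu}G_U^{(\mu)}$. For $u_1,\dots,u_\mu\in U$, the Cauchy–Schwarz inequality in the exterior power gives
$$G_U^{(\mu)}\prod_{i\le\mu}\|u_i\|^2\ge\Big(\det\big[\langle u_i,\xi_b\rangle\big]_{i,b\le\mu}\Big)^2. \tag{8}$$

*Step 2: Estimates on $Q$.* It is claimed that every $U\in\mathcal U$ other than $\{0\}$ and $\mathbb R^{\mathcal T}$ satisfies
$$|F_U|_Q\ge\rho^K|F_U|_{[0,1]^D}\qquad\text{and}\qquad|F_U|_Q>1, \tag{9}$$
and that
$$e^{-\tau}\le F_{\mathbb R^{\mathcal T}}\le1\quad\text{on }Q. \tag{10}$$

Let $\ell=\dim U\ge1$ and $\mu=\min(\ell,M)$. Choose independent integer vectors $u_1,\dots,u_\mu\in U$ with $\|u_i\|\le e^n$. The polynomials $P_{u_i}$ are linearly independent, so $\det[P_{u_i}(\theta^b)]_{i,b\le\mu}$ is a nonzero integer polynomial. Its size is $O(n)$. Regularity and (8) give
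$$|G_U^{(\mu)}|_Q\ge e^{-Cn}\rho^{K/2},\qquad|F_U|_Q\ge F_U^0\,T^{2\mu}e^{-Cn}\rho^{K/2}. \tag{11}$$
Since $G_U$ has rank at most $\mu$, (7) gives $|F_U|_{[0,1]^D}\le F_U^0T^{2\mu}e^{Cn}$. This proves the first inequality in (9).

By the Cauchy–Binet formula, $F_U^0\ge\prod_{k\in S}W_k^{-2}$ for some set $S\subset\mathcal T$ of $\ell$ types. If $\ell<M$, then $F_U^0\ge e^{-Cn}$, and $|F_U|_Q>1$ follows from (6) and (11).

Suppose that $\ell\ge M$, and put $j=N-\ell$. Since every $W_k$ is at least $e^\tau$, the definition of $T$ yields
$$F_U\ge2^{-M}e^{2\tau j}\det G_U. \tag{12}$$
If $j\ge n^{1/3}$, then $\tau j\ge n^{4/3-\sigma}$, while (11) gives $|\det G_U|_Q\ge\exp(-Cn^{5/4})$. Again $|F_U|_Q>1$.

It remains to treat $0\le j<n^{1/3}$. For each $b$, choose a type $k$ such that $k/n$ is within $O(1/n)$ of all the pmfs in $Q^b$. Consider the types
$$k^{(i)}=k+i(1,0,\dots,0,-1),\qquad0\le i\le j.$$
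They belong to $\mathcal T$, and $B_{k^{(i)}}\ge n^{-j}B_k$. Since $U$ has codimension $j$, it contains a real vector $u_b$ with $\|u_b\|=1$ supported on these $j+1$ types. Then
$$\langle u_b,\xi_b\rangle=B_km_k(\theta^b)\,\psi(\theta^b_1/\theta^b_d)$$
for a univariate polynomial $\psi$ with $\deg\psi\le j$ and $\|\psi\|_1\ge n^{-j}$.

The probability of a type lies between $(n+1)^{-d}e^{-n\Delta}$ and $e^{-n\Delta}$, where $\Delta$ is its Kullback–Leibler divergence from the pmf [18, Ch. 11]. Hence $B_km_k\ge n^{-C}$ on $Q^b$. On $Q^b$, the ratio $\theta^b_1/\theta^b_d$ covers an interval of length at least $\rho$ inside $[0,C]$. By (3), rescaled to this interval, some $\theta^b\in Q^b$ satisfies
$$|\langle u_b,\xi_b\rangle|\ge n^{-C}\big(\rho/(Cn)\big)^j\ge\exp(-Cn^{7/12}).$$
For $j=0$, this holds at every point of $Q^b$.

For $b'\ne b$, the types supporting $u_b$ are bounded away from $Q^{b'}$ after division by $n$. Thus $|\langle u_b,\xi_{b'}\rangle|\le e^{-cn}$ throughout $Q$. All entries of the matrix $[\langle u_b,\xi_{b'}\rangle]$ have modulus at most one, so the diagonal product dominates its determinant at the chosen point. By (8),
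$$\det G_U\ge\exp(-Cn^{7/12})$$
at that point, and everywhere on $Q$ if $j=0$.

Since $n^{7/12}=o(\tau)$, (12) completes the proof of (9) and gives the lower bound in (10). The upper bound in (10) follows from (7), Hadamard's inequality, and the definition of $T$.

*Step 3: Chains.* This step is a dyadic form of the argument in [11]. To each dyadic cube $I\subset Q$, assign a chain $\mathcal C(I)\subset\mathcal U$, ordered by inclusion, that is maximal subject to $|F_U|_I\le1$ for all its members.

By (9) and (10), one can start with $\mathcal C(Q)=\{\{0\},\mathbb R^{\mathcal T}\}$. For $I\ne Q$, choose $\mathcal C(I)$ to extend the chain of its parent $\hat I$. By maximality, any $U\in\mathcal U\setminus\mathcal C(I)$ that is comparable with all members of $\mathcal C(I)$ satisfies $|F_U|_I>1$.

In particular, each new member $U\in\mathcal C(I)\setminus\mathcal C(\hat I)$ has $|F_U|_{\hat I}>1$. By (9) and Lemma 2 applied to $\hat I$,
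$$\operatorname{vol}\{\theta\in I:F_U(\theta)<e^{-\tau}\}\le Ce^{-\tau/(2K)}\operatorname{vol}(I).$$
Remove these sets for all pairs $(I,U)$ with $U$ new at $I$. Along the cubes containing any given point, the chain acquires at most $N$ new members. The sum of $\operatorname{vol}(I)$ over all these pairs is therefore at most $N\operatorname{vol}(Q)$.

The total volume removed from all regular cubes is at most $CN\exp(-n^\sigma/4)$, which is summable in $n$. Thus almost every $\theta\in\Omega$ is retained for all large $n$.

Fix a retained $\theta$. The chains of the cubes shrinking to $\theta$ stabilize at a chain $\mathcal C$. Call $U\in\mathcal U$ *compatible* if it is comparable with every member of $\mathcal C$. Then
$$F_U(\theta)\le1\ \text{ for }U\in\mathcal C,\qquad F_U(\theta)\ge e^{-\tau}\ \text{ for compatible }U. \tag{13}$$
For members of $\mathcal C$, the second inequality holds because $\theta$ was retained. For other compatible $U$, maximality and continuity give $F_U(\theta)\ge1$.

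*Step 4: Conclusion.* Let $a\ne0$ be an integer vector with $\|a\|_\theta\le1$. Let $U$ be the largest member of $\mathcal C$ not containing $a$. Then $U+\mathbb Ra$ belongs to $\mathcal U$ and is compatible. By (13),
$$e^{-\tau}\le F_{U+\mathbb Ra}(\theta)\le F_U(\theta)\|a\|_\theta^2\le\|a\|_\theta^2,$$
which proves (i).

For (ii), lengths and projections are taken with respect to $\|\cdot\|_\theta$. Compatible subspaces $\{0\}=U_0\subset U_1\subset\dots\subset U_N$ will be constructed with
$$\dim U_i=i,\qquad F_{U_{i+1}}(\theta)/F_{U_i}(\theta)\le Ne^\tau .$$
These ratios are the squared Gram–Schmidt lengths of a lattice basis adapted to the subspaces. Once $U_0,\dots,U_i$ are constructed, nearest-plane rounding [19] therefore brings every point of $U_i$ within $\frac12\sqrt{iNe^\tau}$ of $U_i\cap\mathbb Z^{\mathcal T}$.

Given $U_i$ with $i<N$, let $U^+$ be the smallest member of $\mathcal C$ strictly containing it. Project $U^+\cap\mathbb Z^{\mathcal T}$ onto the orthogonal complement of $U_i$. By (13), the projected lattice has squared covolume $F_{U^+}/F_{U_i}\le e^\tau$. By Minkowski's theorem, it contains a nonzero vector of squared length at most $Ne^\tau$.

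Lift this vector to an integer vector $a\in U^+$, and reduce its component along $U_i$ by the rounding just described. Then $\|a\|\le\|a\|_\theta\le Ne^{\tau/2}\le e^n$. Hence $U_{i+1}=U_i+\mathbb Ra$ belongs to $\mathcal U$. It lies between $U_i$ and $U^+$, so it is compatible, and it satisfies the required ratio bound.

At $i=N$, the rounding error is at most $\frac12Ne^{\tau/2}\le e^\tau$, which proves (ii). ∎

*Proof of Proposition 2:*

*Part (a).* Take $\kappa=e^{-2\tau}$. Let $\theta$ have distinct components and satisfy Lemma 3. Choose small, fixed, disjoint neighborhoods of the pmfs $\theta^b$, and let $A_b$ consist of the types with $k/n$ in the $b$th neighborhood. For large $n$, $A_b\subset\mathcal T$.

Define a real vector $a$ by $a_k=\gamma_bB_k$ on $A_b$ and $a_k=B_k/2$ on the rest of $\mathcal T$. By the law of large numbers, $\mathbf P_a(\theta)$ is an affine function of $\gamma\in\mathbb R^M$ that converges to the identity map. Hence $\gamma$ can be chosen so that $\mathbf P_a(\theta)=z$ and $\gamma\to z$. In particular, all ratios $a_k/B_k$ with $k\in\mathcal T$ stay bounded away from $0$ and $1$.

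Lemma 3(ii) provides $a'\in\mathbb Z^{\mathcal T}$ with $\|a'-a\|_\theta\le e^\tau$. Therefore
$$|a'_k-a_k|\le e^{-\tau}B_k,\qquad|\mathbf P_{a'}(\theta)-z|\le\kappa e^\tau/T\le1/T.$$
Extended by zero outside $\mathcal T$, the vector $a'$ belongs to $\mathcal A_n$ for large $n$. Now (6) proves (a).

*Part (b).* Take $\kappa=e^{2\tau}$, so that $\mathcal T$ contains all types. Let $\mathcal G_n$ be the set of $\theta$ for which Lemma 3(i) holds. Distinct $a,a'\in\mathcal A_n$ satisfy $\|a-a'\|\le\sqrt Ne^{-2\tau}\le e^{-\tau}/2$. Hence
$$|\mathbf P_a(\theta)-\mathbf P_{a'}(\theta)|\ge\frac{\kappa e^{-\tau}}{2T}>\frac2T\qquad\text{for }\theta\in\mathcal G_n. \tag{14}$$

This separation is transferred to the fixed target $z$ as in [12]. Put $\Phi_a=|\mathbf P_a-z|^2$, a polynomial of degree at most $2n$. Let $\mathcal I_a$ be the family of maximal dyadic cubes $I\subset[0,1)^D$ with $|\Phi_a|_I\le T^{-2}$.

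At $\theta=0$, the observation is constant, so $P_a(0)\in\{0,1\}$ and $\Phi_a(0)\ge\min(z_1,1-z_1)^2>T^{-2}$. Thus each $I\in\mathcal I_a$ has a parent on which the supremum of $\Phi_a$ exceeds $T^{-2}$. Applying (2) to that parent gives
$$\operatorname{vol}\{\theta\in I:\Phi_a(\theta)\le n^{-4n}T^{-2}\}\le Cn^{-2}\operatorname{vol}(I). \tag{15}$$
By continuity, every $\theta\in\Theta^M$ with $\Phi_a(\theta)\le n^{-4n}T^{-2}$ lies in a cube of $\mathcal I_a$.

Consider the pairs $(a,I)$ such that $I\in\mathcal I_a$ meets $\mathcal G_n$. Their cubes are pairwise disjoint. For the same $a$, this follows from maximality. If cubes belonging to $a\ne a'$ intersected, one would contain the other. A point of $\mathcal G_n$ in the smaller cube would then have both $\mathbf P_a$ and $\mathbf P_{a'}$ within $1/T$ of $z$, contrary to (14).

Summing (15) over these pairs yields
$$\operatorname{vol}\{\theta\in\mathcal G_n:\delta_n(\theta,z)\le n^{-2n}/T\}\le Cn^{-2}.$$
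By Lemma 3 and the Borel–Cantelli lemma, $\delta_n(\theta,z)>n^{-2n}/T$ for almost every $\theta$ and all large $n$. Since $n\log n=O(n^{d-\sigma})$, (6) proves (b). ∎

**Remark 1:** There are $|\mathcal A_n|=\exp((E_d+o(1))n^d)$ nonrandomized rules, up to exchanging sequences of the same type. Proposition 2 shows that their operating points approximate an interior target as well as a uniform grid of the same cardinality, to leading order in the exponent.

**Remark 2:** The same rate holds for the $M$-ary problem of [5]. Fix a matrix of conditional decision probabilities with positive entries. For almost every $\theta$, its distance from the matrices of nonrandomized rules is $\exp(-E_dn^d/M+O(n^{d-\sigma}))$. The lower bound is part (b) applied to one decision. For the upper bound, replace $B_k/2$ by $B_k/M$ in part (a), round the vectors of $M-1$ decisions, and assign the remaining sequences to the last decision.

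The last proposition compares Proposition 1 with more restricted classes of rules. As in [4], an LRT may use either direction of the threshold inequality and may randomize at the threshold.

**Proposition 3:** *Let $p_0\ne p_1$, and suppose that Assumption 1 holds.*

*(a) The risk of the best LRT exceeds $f_{\rm opt}(n)$ by at least a positive constant for all large $n$.*

*(b) Fix classes of rules $\mathcal R_n$ with at most $J_n$ operating points. If the ideal point lies outside a null set determined by these classes, then every rule in $\mathcal R_n$ has risk at least $f_{\rm opt}(n)+c/(n^2J_n)$ for all large $n$.*

*Proof:* An LRT maximizes or minimizes a nonzero linear function over $\mathcal S_n$, so its operating point is on the boundary of $\mathcal S_n$. For large $n$, $\mathcal S_n$ contains a fixed disc around the ideal point. Then (1) proves (a).

For (b), the discs of radius $1/(n\sqrt{J_n})$ around the operating points have total area at most $\pi/n^2$. The Borel–Cantelli lemma and (1) complete the proof. ∎

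Two consequences hold for almost every ideal point.

First, a nonrandomized function of the likelihood ratio is constant on type classes. There are at most $2^{O(n^{d-1})}$ such rules, so their excess risk is at least $\exp(-O(n^{d-1}))$. In view of Proposition 2(a), the sufficiency of the likelihood ratio established in [5] fails for almost every $(p_0,p_1)$ once randomization is forbidden.

Second, consider mixtures of three nonrandomized LRTs whose mixing probabilities are multiples of $2^{-m}$. They have at most $n^C4^m$ operating points. To match the best nonrandomized rule for a generic pair $(p_0,p_1)$, such a mixture needs $m\ge(E_d/(2\log2)-o(1))n^d$ fair bits, although the observation has only $O(n)$ bits.

## III. Examples and Conclusions

### A. Example 1: Repeated Use of a Generic Channel

Consider the decision-maker of [4, Sec. III-A]. The priors are equal, the weight function is $w(p)=p^2/\sqrt{p^2+(1-p)^2}$, and
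$$v(c_{00})=0.5,\quad v(c_{10})=1.2,\quad v(c_{01})=1,\quad v(c_{11})=0.8.$$
Here $w'(0)=0$ and
$$w''(p)=\frac{p^2-4p+2}{(2p^2-2p+1)^{5/2}}>0\qquad\text{for }0\le p\le\tfrac12 .$$
Thus $g$ and $h$ have positive second derivatives, and their first derivatives are negative at $0$ and positive at $1$. Assumption 1 follows.

Let one bit be sent $n$ times over a memoryless binary channel that flips bit $i$ with probability $\lambda_i$. For almost every $(\lambda_0,\lambda_1)$ and all large $n$, the excess risks are as follows.

| Class of rules | Excess over $f_{\rm opt}(n)$ |
|---|---|
| One LRT, possibly randomized | at least a positive constant |
| All nonrandomized rules | $\exp(-n^2/2+o(n^2))$ |
| Randomization of two LRTs [4] | $0$ |

For a generic channel with three output symbols, the middle entry becomes $\exp(-5n^3/12+o(n^3))$.

Assumption 1 also holds if all $v(c_{ij})$ are negative and $w$ is continuous, with a continuous negative second derivative on $(0,\max_j\pi_j)$ and $w'(0^+)=\infty$. With equal priors, this covers the inverse-S weights $w(p)=p^\alpha/(p^\alpha+(1-p)^\alpha)$ for $0<\alpha<1$.

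### B. Example 2: An Exceptional Binary Channel

Take the channel of [4, Sec. III-B], with $\lambda_0=1/4$ and $\lambda_1=1/10$. Let the priors be equal, $w(p)=\sqrt p$, $v(c_{00})=v(c_{11})=-2$, and $v(c_{10})=v(c_{01})=-1$. Assumption 1 holds with ideal point $(1/5,4/5)$.

The false alarm probability of any nonrandomized rule is a multiple of $4^{-n}$, so $|x-1/5|\ge4^{-n}/5$. By (1),
$$f_{\rm det}(n)-f_{\rm opt}(n)\ge c\,16^{-n}$$
for all large $n$. The exceptional set in Proposition 1 therefore cannot be removed. For the same decision-maker, almost every perturbation of the channel, however small, changes the loss to $\exp(-n^2/2+o(n^2))$.

In conclusion, under Assumption 1 and for almost every channel, the randomization in the optimal rule of [4] cannot be eliminated exactly, and the price of eliminating it is $\exp(-(E_d+o(1))n^d)$. The result is asymptotic, the sample size at which it takes effect depends on the channel, and $\sigma$ has not been optimized. The case in which the optimum stays on the boundary of $\mathcal S_n$ is not covered. That case, and the efficient computation of rules attaining the rate, are left for future work.
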